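# Optimal Round Complexity for Decentralized Learning with Coupled Ridge Regression and Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonparametric least-squares regression when the samples are spread over a network of agents that exchange parameter vectors with their neighbours. Existing guarantees for the minimax rate either require many samples per agent, or multiply the cost of optimization by the cost of crossing the network. We show that for i.i.d. data the two costs can be made to add. Our method couples local ridge regressions weakly along the edges and averages them once. It attains the minimax rate with any number of samples per agent, including one. On cycles and two-dimensional tori its number of rounds is proportional to the diameter, which no algorithm can improve. This answers a question of Richards, Rebeschini and Rosasco (2020). We then prove matching upper and lower risk bounds for plain decentralized gradient descent on arbitrary networks, and determine its iteration complexity on tori. The results allow the regression function to lie outside the hypothesis space.

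## 1. Introduction

In regression, one observes $N$ input–output pairs and looks for a function with small mean squared prediction error. For kernel methods the best possible error is well understood. If the regression function has regularity $\zeta$ and the kernel has capacity exponent $\gamma$, the minimax rate is
$$A^{-2\zeta},\qquad A=N^{1/(2\zeta+\gamma)}.$$
In the usual range of exponents it is attained by ridge regression with parameter $1/A$, and by gradient descent stopped after about $A$ steps (Caponnetto and De Vito, 2007; Lin and Cevher, 2018).

In decentralized learning, each of $m$ agents holds $n=N/m$ samples and can talk only to its neighbours in a graph. Every agent should reach the minimax rate for the whole sample in few communication rounds. Let $\Delta$ be the diameter of the graph and $\nu$ its spectral gap. Three approaches are known.

The first averages independently computed local estimators (Zhang et al., 2015; Lin and Cevher, 2018). It takes $O(\Delta)$ rounds, but its general guarantees need $n\gtrsim A$.

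The second solves the pooled ridge problem by decentralized optimization. This works for every $n$ and takes about $\sqrt{A/\nu}$ rounds. The product form is unavoidable for arbitrary local objectives (Scaman et al., 2017).

The third is decentralized gradient descent (DGD) with early stopping. Richards and Rebeschini (2019) and Richards et al. (2020) showed that DGD can match the single-machine count of $A$ iterations. Among other conditions they need $n\gtrsim m^{2\zeta/\gamma}$, which becomes more demanding as the learning problem becomes easier. Richards et al. (2020) asked how the algorithm could be modified so that regularity does not prevent a speed-up. They also left the non-attainable case $\zeta<1/2$ open.

In this paper we address both questions. Our contributions are the following.

- We give a method that attains the minimax rate for every $n\ge1$ in $O(\Delta+\sqrt{A\Gamma/n}\,\log N)$ rounds. Here $\Gamma$ is a diagonal entry of the Green function of the network. It is bounded on expanders and on tori of dimension at least three. A variant uses one local gradient per round and needs $O(\Delta+\sqrt A\log N)$ rounds on every torus.
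- We prove lower bounds. On cycles and two-dimensional tori the method is optimal among all algorithms. On other tori we obtain optimality up to logarithms within two standard classes of algorithms.
- We characterize the risk of DGD by the return probabilities of a random walk. This removes the earlier conditions on $n$ and shows that the algorithm has to be modified.

For example, take a two-dimensional torus with $n=1$ and $\zeta=\gamma=1/2$. DGD needs order $N^{4/3}$ rounds, the bound for accelerated decentralized optimization is $N^{5/6}$, and our method takes the optimal order $N^{1/2}$.

Section 2 fixes the setting. Sections 3 and 4 state the results for the two algorithms, and Section 5 compares them with earlier work. Section 6 and the appendices contain the proofs.

## 2. Regression over a Network

Let $\rho$ be a distribution on $X\times\mathbb R$ with $\mathbb Ey^2<\infty$. Write $f_\rho(x)=\mathbb E[y\mid x]$, and let $\|\cdot\|_\rho$ be the norm of $L^2(\rho_X)$. Let $\phi$ be a measurable feature map from $X$ to a separable Hilbert space $H$, such as the canonical map of a reproducing kernel. A vector $w\in H$ predicts $w(x)=\langle w,\phi(x)\rangle$ and has excess risk $\|w-f_\rho\|_\rho^2$. Define $S:H\to L^2(\rho_X)$ by $Sw=w(\cdot)$, and put $T=S^*S$ and $\mathcal L=SS^*$.

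The $m\ge2$ agents form a connected graph. The samples $(x_k,y_k)$, $k\le N$, are i.i.d. from $\rho$. Sample $k$ belongs to agent $u(k)$, and each agent owns $n$ samples. In a *round*, every agent computes locally and then sends one element of $H$ to each neighbour. After the last round, every agent computes an output.

A gossip matrix $P$ is a symmetric irreducible stochastic matrix whose off-diagonal entries are supported on the edges. Its gap $\nu$ is one minus its second largest absolute eigenvalue. With $^+$ denoting the pseudo-inverse, put
$$\Gamma=\max_u\,[(I-P)^+]_{uu}.$$
We have $\Gamma\le1/\nu$. Also, $\Gamma$ is at most the largest effective resistance between two agents. Hence $\Gamma\le\Delta/p_{\min}$ if $P_{uv}\ge p_{\min}$ on all edges.

Our running example is the $d$-dimensional torus with the lazy simple random walk, for fixed $d$. It satisfies the standard estimates
$$\Delta\asymp\nu^{-1/2}\asymp m^{1/d},\qquad P^{2s}_{uu}\asymp s^{-d/2}+\frac1m,\qquad \Gamma\asymp\begin{cases}m,&d=1,\\ \log m,&d=2,\\ 1,&d\ge3.\end{cases}\tag{1}$$

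## 3. Decentralized Learning with Coupled Ridge Regression

### 3.1 The Algorithm

Given $\lambda>0$ and $\theta\ge0$, let $W=(w_1,\dots,w_m)\in H^m$ minimize
$$\frac1n\sum_k\big(w_{u(k)}(x_k)-y_k\big)^2+\lambda\sum_u\|w_u\|^2+\frac{\lambda\theta}2\sum_{u,v}P_{uv}\|w_u-w_v\|^2.\tag{2}$$
Our estimator is $\bar w=\frac1m\sum_uw_u$.

Let $\phi_k\in H^m$ equal $\phi(x_k)$ in block $u(k)$ and zero elsewhere, and let $m\times m$ matrices act on $H^m$ blockwise. Then $(\Lambda+D)W=b$, where
$$\Lambda=\lambda\big(I+\theta(I-P)\big),\qquad D=\frac1n\sum_k\phi_k\otimes\phi_k,\qquad b=\frac1n\sum_ky_k\phi_k .$$
The operator $D$ is block diagonal, and its blocks are the local covariance operators.

**Algorithm 1.**

1. Choose a variant. The *local-solve* variant uses $B=D+\lambda I$ and $\kappa=1+2\theta$. The *gradient* variant uses $B=\lambda I$ and $\kappa=1+2\theta+1/\lambda$.
2. Starting from zero, run $\lceil\sqrt\kappa\log N\rceil$ Chebyshev iterations for $(\Lambda+D)W=b$, with preconditioner $B$ and spectral interval $[1,\kappa]$.
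3. Average the resulting vectors along a breadth-first spanning tree, and send the average back to all agents.

A Chebyshev iteration applies $\Lambda+D$ and $B^{-1}$ once and computes no inner products, so it costs one round. If $\theta=0$, the local-solve variant needs no communication in step 2. Step 3 costs at most $2\Delta$ rounds.

### 3.2 Generalization and Round Complexity

We use the following assumption throughout.

**Assumption 1.** $\|\phi(x)\|\le1$ and $\operatorname{Var}(y\mid x)\le\sigma^2$ almost surely.

The network enters the risk through an effective local sample size,
$$n_\theta=\frac{n}{\max_u[(I+\theta(I-P))^{-1}]_{uu}}.$$
The matrix entry is the probability that a walk with a geometric number of steps, of mean $\theta$, ends where it started. Thus $n_\theta$ increases from $n$ to $N$ with $\theta$.

**Theorem 1.** *Let $\alpha=1/(\lambda n_\theta)$. For all $m,n,P,\lambda$ and $\theta$,*
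$$\mathbb E\|\bar w-f_\rho\|_\rho^2\le(1+\sqrt\alpha)^2\Big[(1+2\alpha)^2\|\lambda(\mathcal L+\lambda)^{-1}f_\rho\|_\rho^2+\frac{\sigma^2}N\operatorname{tr}\big(T^2(T+\lambda)^{-2}\big)\Big].$$

When $n_\theta\gtrsim1/\lambda$, this is the usual bound for ridge regression on all $N$ samples. The agents are not required to approach consensus in (2). The coupling only has to control the bias, because the final average reduces the variance.

Rates follow under the standard regularity and capacity conditions.

**Assumption 2.** $f_\rho=\mathcal L^\zeta f_0$ with $\zeta>0$ and $\|f_0\|_\rho\le R$.

**Assumption 3.** $\mathcal N(\lambda):=\operatorname{tr}(T(T+\lambda)^{-1})\le c_\gamma\lambda^{-\gamma}$ for all $\lambda>0$, where $\gamma\in(0,1]$.

The constants $\sigma,R,c_\gamma$ are positive. The notations $\lesssim$ and $\asymp$ hide factors depending on them, on $\zeta$ and $\gamma$, and on the torus dimension.

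**Corollary 1.** *Under Assumptions 2 and 3, let $\zeta\le1$ and $2\zeta+\gamma>1$. Take $\lambda=1/A$. Take $\theta=A\Gamma/n$ if $n<A$, and $\theta=0$ otherwise. Then the output of Algorithm 1 has expected excess risk $\lesssim A^{-2\zeta}$. Up to constants, the number of rounds is at most:*

| Network | Local-solve variant | Gradient variant |
|---|---|---|
| arbitrary | $\Delta+\sqrt{A\Gamma/n}\,\log N$ | $\Delta+\sqrt{A(1+\Gamma/n)}\,\log N$ |
| torus, $d\le2$ | $\Delta$ | $\Delta+\sqrt A\log N$ |
| torus, $d\ge3$ | $\Delta+\sqrt{A/n}\,\log N$ | $\Delta+\sqrt A\log N$ |

Two consequences are worth noting. First, for $d\le2$ learning costs the same order of rounds as computing one average. Second, on any torus the gradient variant stays within the single-machine count of $O(A)$ iterations as soon as $\Delta\lesssim A$. Theorem 2 shows that this condition is necessary. On any graph of bounded degree one can choose $P$ with $\Gamma\lesssim\Delta$, so the same condition suffices there up to a factor $\log N$.

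**Remark (finite messages).** Suppose the kernel equals $\mathbb E_\omega[\psi(x,\omega)\psi(x',\omega)]$ with $|\psi|\le1$, and the agents share $M$ random features. Theorem 1 applies conditionally on the features, with an operator $\mathcal L_M$ of mean $\mathcal L$. By concavity, the expected effective dimension is at most $\mathcal N(\lambda)$. For $f=(\mathcal L+\lambda)^{-1}f_\rho$, the resolvent identity and independence give
$$\|\lambda(\mathcal L_M+\lambda)^{-1}f_\rho\|_\rho\le\lambda\|f\|_\rho+\|(\mathcal L-\mathcal L_M)f\|_\rho,\qquad \mathbb E\|(\mathcal L-\mathcal L_M)f\|_\rho^2\le\frac{\|\mathcal L^{1/2}f\|_\rho^2}M .$$
Since $\|\mathcal L^{1/2}f\|_\rho^2\le R^2\lambda^{(2\zeta-1)\wedge0}$, Corollary 1 holds with messages of $M=\lceil A^{2\zeta\vee1}\rceil$ real numbers.

### 3.3 Lower Bounds on the Number of Rounds

Let $X$ be the unit ball of $H=\ell^2$, with $\phi(x)=x$. Let $\mathcal P$ be the set of distributions satisfying Assumptions 1–3. A method is *rate-optimal* if every agent has expected excess risk at most $CA^{-2\zeta}$ for every $\rho\in\mathcal P$. The constant $C$ must not depend on $m$, $n$ or the network.

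We consider two classes of methods.

- A *fixed-coefficient gradient method* evaluates one local gradient in each phase of local computation. Every vector that an agent forms is a linear combination of gradients it has computed and messages it has received, with coefficients independent of the data.
- Call two coordinates *linked* at agent $u$ if they are equal or joined by a chain of $u$'s inputs with overlapping supports. In a *support-respecting method*, each nonzero coordinate that $u$ sends or outputs is linked to a nonzero coordinate of a received message or of one of its own vectors $y_kx_k$.

The second class is modelled on that of Arjevani and Shamir (2015). It allows any number of local gradient steps and local ridge solves. The gradient variant of Algorithm 1 lies in the first class, and both variants lie in the second.

**Theorem 2.** *Suppose a method with $r$ rounds is rate-optimal. The following hold, with constants that also depend on $C$.*

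1. *On a torus, $r+1\gtrsim\Delta$.*
2. *For a fixed-coefficient gradient method on any network, $r+1\gtrsim\sqrt A$.*
3. *For a support-respecting method on any network, $r+1\gtrsim\min\{\sqrt{A/n},\,A^{\gamma/(1+2\gamma)}\}/\log N$.*

Hence the local-solve variant is optimal among all methods for $d\le2$. For $d\ge3$ and $n\ge A^{1/(1+2\gamma)}$, it is optimal in its class up to $\log^2N$. The gradient variant is optimal in its class up to $\log N$, on every torus and for every $n$.

## 4. Decentralized Learning with Gradient Descent

### 4.1 The Algorithm

DGD with step size $\eta\in(0,1/2]$ is the recursion
$$W_0=0,\qquad W_{s+1}=P\big[W_s-\eta(DW_s-b)\big].$$
Each iteration is one round. After $t\geq1$ iterations, agent $v$ outputs its own block $w_{t,v}$.

### 4.2 Matching Bounds for Decentralized Gradient Descent

Let $(\tau_i)$ be the eigenvalues of $T$. If every local covariance were equal to $T$, the risk at agent $v$ would be $B_t^2+\sigma^2V_{t,v}$, where
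$$B_t=\|(I-\eta\mathcal L)^tf_\rho\|_\rho,\qquad V_{t,v}=\frac1n\sum_{i,u}\Big(\sum_{s=1}^t\eta\tau_i(1-\eta\tau_i)^{s-1}P^s_{vu}\Big)^2 .$$
We show that this formula can remain accurate even when the local covariances have rank one. Put $L=2\log(et)$ and $\beta_s=\|(I+\eta s\mathcal L)^{-1}f_\rho\|_\rho$, and define
$$\alpha_t=\max_{u,\;1\le s\le2t}\frac{\eta sP^s_{uu}}n,\qquad \vartheta^2=\max_{u,\;1\le s\le t}\frac{\min(\eta s,\eta^2s^2)P^{2s}_{uu}}n\le\frac{\alpha_t}2,\qquad \delta=L\sqrt{\alpha_t}.$$

**Theorem 3.** *If $\delta\le1/4$, then for every agent $v$ we have $\mathbb E\|w_{t,v}-f_\rho\|_\rho^2=\mathrm{Bias}+\mathrm{Var}$, with*
$$\big|\sqrt{\mathrm{Bias}}-B_t\big|\le(3\vartheta L+4\delta^2)\beta_t,\qquad \sqrt{\mathrm{Var}}\le(1+5\delta)\,\sigma\sqrt{V_{t,v}} .$$
*If $\operatorname{Var}(y\mid x)\equiv\sigma^2$, then also $\sqrt{\mathrm{Var}}\ge(1-5\delta)\,\sigma\sqrt{V_{t,v}}$.*

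For the worst case over $\mathcal P$, the condition on $\delta$ can be dropped. Define
$$\mathcal R_t=\sup_{\rho\in\mathcal P}\max_v\mathbb E\|w_{t,v}-f_\rho\|_\rho^2,\qquad \Theta_t=\max_v\frac{\eta^2}n\sum_{s=1}^t s(1+\eta s)^{\gamma-2}P^{2s}_{vv}.$$

**Theorem 4.** *Let $\zeta>0$, $\gamma\in(0,1)$ and $\epsilon_t=N^{\gamma-1}L^{-4(\zeta\vee1)}$. For all $m,n,P,\eta$ and $t$,*
$$\min\{\mathcal R_t,\epsilon_t\}\asymp\min\big\{(1+\eta t)^{-2\zeta}+\Theta_t,\ \epsilon_t\big\}.$$
*The upper bound also holds for $\gamma=1$.*

If $2\zeta+\gamma>1$ and $t$ is polynomial in $N$, the cut-off $\epsilon_t$ exceeds the minimax rate by a power of $N$. The theorem then decides exactly when DGD is rate-optimal.

**Corollary 2.** *Let $\gamma\in(0,1)$, $2\zeta+\gamma>1$ and $N\to\infty$, with arbitrary $n\ge1$. Put $\chi=m/A^\gamma$ and $\bar\chi=\chi\vee1$.*

1. *If $1/\nu$ is polynomially bounded in $N$, then DGD with a suitable step size is rate-optimal after*
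$$t\asymp A\max\big\{1,\ \nu^{-1}\min(\chi^{1/\gamma},\chi^{1/2})\big\}\tag{3}$$
*iterations. This part also holds for $\gamma=1$.*
2. *On graphs of bounded degree, rate-optimality requires $t\gtrsim A\sqrt{\bar\chi}$.*
3. *On the $d$-dimensional torus, the least $t$ for which some step size is rate-optimal has order*
$$\begin{cases}A\vee m^2,&d=1,\ \gamma>1/2,\\ A\vee(m\log N)^2,&d=1,\ \gamma=1/2,\\ A\bar\chi^{2/d},&2\gamma<d<4,\\ A\sqrt{\bar\chi\log(2\bar\chi)},&d=4,\\ A\sqrt{\bar\chi},&d\ge5.\end{cases}$$

The inequality $\chi\lesssim1$ is the same as $n\gtrsim m^{2\zeta/\gamma}$. By part 2, DGD cannot match the single-machine iteration count without it. Algorithm 1 has no such restriction.

## 5. Discussion

The table compares guarantees for the minimax rate. It omits logarithmic factors and assumes $\zeta\le1$ and $2\zeta+\gamma>1$.

| Method | Further requirements | Rounds |
|---|---|---|
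| One-shot averaging (Lin and Cevher, 2018) | $n\ge A^{1+\varepsilon}$ | $\Delta$ |
| Pooled ridge (Scaman et al., 2017; Kovalev et al., 2020) | none | $\sqrt{A/\nu}$ |
| Pooled ridge, using Hessian similarity (Tian et al., 2022) | none | $(1+\sqrt A\,n^{-1/4})/\sqrt\nu$ |
| DGD (Richards and Rebeschini, 2019) | $2\zeta+\gamma>2$, $n\ge m^{\frac{2\zeta+\gamma+2}{2\zeta+\gamma-2}}$ | (3) |
| DGD (Richards et al., 2020) | $\zeta\ge\frac12$, $\zeta+\gamma>1$, $n\gtrsim m^{2\zeta/\gamma}\nu^{-2}$, and more | $A$ |
| **DGD (Corollary 2)** | $1/\nu$ polynomial in $N$ | at most (3) |
| **Algorithm 1 (Corollary 1)** | none | $\Delta+\sqrt{A\Gamma/n}$ |

One can also combine earlier methods by solving a pooled problem inside each cluster of $A/n$ agents and averaging the clusters. Every optimization step then pays for the diameter of a cluster. Problem (2) avoids this factor.

The penalty in (2) is classical in multi-task learning (Evgeniou et al., 2005). Ji et al. (2021) analysed it for sparse regression, with a penalty strong enough to make the local vectors themselves accurate. Our analysis shows how weak it may be when only their average is used.

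Spectral information beyond the gap has been used for decentralized SGD by Vogels et al. (2022) and Takezawa et al. (2026). The effective number of neighbours of Vogels et al. is close in spirit to $n_\theta/n$. Kluger et al. (2026) give near-optimal rates for general smooth convex objectives. These works use a stochastic-gradient oracle and do not treat the reuse of a fixed sample under source and capacity conditions.

Our assumptions differ from those of the two DGD papers in one respect. They place the source condition on the projection of $f_\rho$ onto the closure of $S(H)$, whereas we place it on $f_\rho$. The two agree when $S(H)$ is dense in $L^2(\rho_X)$. Richards et al. (2020) also obtain high-probability bounds, while ours hold in expectation and use only second moments.

Several questions remain. Algorithm 1 saturates at $\zeta=1$, as ridge regression does. We have no lower bound of order $\sqrt{A\Gamma/n}$ for general graphs or unrestricted algorithms. Finally, our parameter choices depend on $\zeta$ and $\gamma$.

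## 6. Proofs for Coupled Ridge Regression

### 6.1 Notation

For a random element $Z$ of a Hilbert space, write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. For random operators, the inner norm is the Hilbert–Schmidt norm. Put $\bar D=\mathbb ED=\operatorname{diag}(T,\dots,T)$ and $b^0=\frac1n\sum_kf_\rho(x_k)\phi_k$. Note that $0\preceq D\preceq I$. A superscript $(k)$ means that sample $k$ is deleted from $D$ and $b^0$, with the factor $1/n$ unchanged.

### 6.2 Error Decomposition

Both estimators have the form $J\Psi b$. Here $\Psi$ is an operator depending only on the inputs, and $J:H^m\to L^2(\rho_X)$ is deterministic. Following Lin and Cevher (2018), we compare with the same estimator run on noiseless labels. Given the inputs, the variables $y_k-f_\rho(x_k)$ are independent and centred. Therefore
$$\mathbb E\|J\Psi b-f_\rho\|_\rho^2=\underbrace{\|J\Psi b^0-f_\rho\|_2^2}_{\mathrm{Bias}}+\underbrace{\|J\Psi(b-b^0)\|_2^2}_{\mathrm{Var}},\qquad \mathrm{Var}\le\frac{\sigma^2}n\|J\Psi D^{1/2}\|_2^2.\tag{4}$$
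The last inequality is an equality if $\operatorname{Var}(y\mid x)\equiv\sigma^2$.

In this section $\Psi=(\Lambda+D)^{-1}$ and $JW=\frac1m\sum_uSw_u$. Also $\max_u(\Lambda^{-1})_{uu}=n\alpha$.

### 6.3 Estimating Bias

We use a leave-one-out argument, as Zhang (2003) and Mourtada and Rosasco (2022) do on a single machine.

Let $h=\Psi b^0$ and $w_\lambda=(T+\lambda)^{-1}S^*f_\rho$. Put $\varrho=f_\rho-Sw_\lambda=\lambda(\mathcal L+\lambda)^{-1}f_\rho$ and $\mathbf w=(w_\lambda,\dots,w_\lambda)$. Since $\Lambda\mathbf w=\lambda\mathbf w$ and $S^*\varrho=\lambda w_\lambda$,
$$(\Lambda+D)(h-\mathbf w)=\xi:=\frac1n\sum_k\big(\varrho(x_k)\phi_k-\mathbb E[\varrho(x_k)\phi_k]\big).$$
By independence,
$$\frac1n\sum_k\mathbb E\langle h-\mathbf w,\phi_k\rangle^2\le\mathbb E\langle\xi,(\Lambda+D)^{-1}\xi\rangle\le\mathbb E\langle\xi,\Lambda^{-1}\xi\rangle\le m\alpha\|\varrho\|_\rho^2 .$$
The training residuals are $e_k=\langle h,\phi_k\rangle-f_\rho(x_k)=\langle h-\mathbf w,\phi_k\rangle-\varrho(x_k)$. The triangle inequality gives
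$$\frac1N\sum_k\mathbb Ee_k^2\le(1+\sqrt\alpha)^2\|\varrho\|_\rho^2.\tag{5}$$

Fix $k$ and let $u=u(k)$. Subtracting the normal equations gives $(\Lambda+D^{(k)})(h^{(k)}-h)=e_k\phi_k/n$. Since $0\preceq(\Lambda+D^{(k)})^{-1}\preceq\Lambda^{-1}$, the $(u,u)$ block of this inverse has norm at most $n\alpha$. Hence $\|h_u^{(k)}-h_u\|\le\alpha|e_k|$. As $h^{(k)}$ is independent of $x_k$,
$$\|Sh_u-f_\rho\|_2\le\|h^{(k)}_u(x_k)-f_\rho(x_k)\|_2+\alpha\|e_k\|_2\le(1+2\alpha)\|e_k\|_2 .$$
Square, average over $k$, and use (5) and Jensen's inequality:
$$\mathrm{Bias}\le\frac1m\sum_u\|Sh_u-f_\rho\|_2^2\le(1+2\alpha)^2(1+\sqrt\alpha)^2\|\varrho\|_\rho^2.\tag{6}$$

### 6.4 Estimating Sample Variance

**Lemma 1.** *Let $F:H^m\to L^2(\rho_X)$ be bounded and deterministic, and let $G$ be a deterministic positive semidefinite $m\times m$ matrix. Then*
$$\|F(D-\bar D)G^{1/2}\|_2^2\le\frac{\max_uG_{uu}}n\,\|F\bar D^{1/2}\|_{HS}^2 .$$

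*Proof.* The operator on the left is a sum of independent centred terms. Its second moment is at most $n^{-2}\sum_k\mathbb E[\|F\phi_k\|^2\|G^{1/2}\phi_k\|^2]$. Now use $\|G^{1/2}\phi_k\|^2\le\max_uG_{uu}$. ∎

Take $F=J(\Lambda+\bar D)^{-1}$. Averaging the blocks annihilates $I-P$, so $FW=S(T+\lambda)^{-1}\frac1m\sum_uw_u$. Therefore
$$\|FD^{1/2}\|_2^2=\|F\bar D^{1/2}\|_{HS}^2=\frac1m\operatorname{tr}\big(T^2(T+\lambda)^{-2}\big).$$
The resolvent identity gives
$$J\Psi D^{1/2}=FD^{1/2}-F(D-\bar D)\Lambda^{-1/2}\cdot\Lambda^{1/2}(\Lambda+D)^{-1}D^{1/2}.$$
The last factor has operator norm at most one. By (4) and Lemma 1 with $G=\Lambda^{-1}$,
$$\mathrm{Var}\le(1+\sqrt\alpha)^2\frac{\sigma^2}N\operatorname{tr}\big(T^2(T+\lambda)^{-2}\big).\tag{7}$$

### 6.5 Deriving Total Errors

**Proof of Theorem 1.** Add (6) and (7). ∎

**Proof of Corollary 1.** If $\theta=0$, then $\alpha=A/n\le1$. Otherwise the spectral theorem gives $[(I+\theta(I-P))^{-1}]_{uu}\le1/m+\Gamma/\theta$, so $\alpha\le A/N+1\le2$. Since $\|\varrho\|_\rho\le R\lambda^\zeta$ and $A^\gamma/N=A^{-2\zeta}$, Theorem 1 gives the rate for $\bar w$.

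Next we bound the optimization error. In both variants $B\preceq\Lambda+D\preceq\kappa B$. Let $\|\cdot\|_*$ be the norm defined by $\Lambda+D$. After $r$ Chebyshev iterations from zero, the error in this norm is at most $2e^{-2r/\sqrt\kappa}\|W\|_*$ (Saad, 2003, Chapter 12).

The minimum of (2) is nonnegative, so $\|W\|_*^2\le\frac1n\sum_ky_k^2$. Also $\|JZ\|_\rho^2\le\|Z\|_*^2/(m\lambda)$ for every $Z\in H^m$. The output therefore differs from $\bar w$ by at most $4A(R^2+\sigma^2)N^{-4}\lesssim A^{-2\zeta}$ in mean square.

It remains to count rounds. If $\theta\ne0$, then $\theta\ge\Gamma\ge1/4$, so $\sqrt{1+2\theta}\lesssim\sqrt\theta$. This gives the first row of the table, and (1) gives the third. For $d\le2$, we have $\theta\le(A/N)\,m\Gamma\lesssim(A/N)\Delta^2\log N$. Since $A/N$ is a negative power of $N$, it follows that $\sqrt\theta\log N\lesssim\Delta$. ∎

## Appendix A. Proof of Theorem 2

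Put $a=\min(1,c_\gamma^{1/\gamma})$, and let $(\mathbf e_i)$ be the standard basis. If $T$ has rank $K$ and $\|T\|\le aK^{-1/\gamma}$, then Assumption 3 holds, because $\tau/(\tau+\lambda)\le(\tau/\lambda)^\gamma$.

**Part 1.** An agent's output depends on at most $N'=n(2r+1)^d$ samples. Let $\tau=aK^{-1/\gamma}$, and let $x$ be uniform on $\{\sqrt{\tau K}\,\mathbf e_i:i\le K\}$. Let $f_\rho$ take arbitrary values $\pm R\tau^\zeta$, and let the noise be $N(0,\sigma^2)$. These distributions belong to $\mathcal P$.

Flipping one sign changes the law of $N'$ samples by Kullback–Leibler divergence $2N'R^2\tau^{2\zeta}/(\sigma^2K)$. This is at most one for some $K\asymp N'^{\gamma/(2\zeta+\gamma)}$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), for some choice of signs a constant fraction of them is estimated wrongly in expectation. The risk is then $\gtrsim\tau^{2\zeta}\asymp N'^{-2\zeta/(2\zeta+\gamma)}$. Rate-optimality forces $N'\gtrsim N$, which gives $r+1\gtrsim m^{1/d}$.

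**Part 2.** This is the classical polynomial argument (Engl et al., 1996). For $0<\tau\le a$, consider the deterministic data
$$x=\sqrt\tau\,\mathbf e_1,\qquad y=R\tau^\zeta.\tag{8}$$
Every local gradient at $w$ is proportional to $\tau(w-w^*)$, where $w^*=y\mathbf e_1/\sqrt\tau$. Put $j=r+1$. By induction, the output has residual $p(\tau)y$ for a fixed polynomial $p$ of degree at most $j$ with $p(0)=1$. By the extremal property of Chebyshev polynomials,
$$\max_{a/(4j^2)\le\tau\le a}|p(\tau)|\ge\Big(\frac{2j-1}{2j+1}\Big)^j\ge\frac13 .$$
The worst-case risk is thus $\gtrsim j^{-4\zeta}$, so $j\gtrsim\sqrt A$.

**Part 3.** We use an i.i.d. version of the chain construction in Arjevani and Shamir (2015). We may assume $r\le N$. Set
$$q=\lceil2\log_2(4m(r+1))\rceil,\qquad K=2q(r+1),\qquad p=\min\{1/(2n),\,aK^{-1/\gamma}\}.$$
With $\mathbf e_0=0$, let $x$ equal the $i$-th link $z_i=(\mathbf e_i-\mathbf e_{i-1})/2$ with probability $p$, for each $i\le K$. Otherwise let $x=0$. Let $y=f_\rho(x)$ be a positive constant on $z_1,\dots,z_{K/2}$ and zero elsewhere.

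The $K\times K$ difference matrix has norm at most $2$, and its inverse has norm at most $K$. So $T$ has $K$ nonzero eigenvalues, all in $[p/(4K^2),p]$, and $f_\rho$ lies in the range of $\mathcal L$. Scale the labels so that $\|f_\rho\|_\rho=R(p/(4K^2))^\zeta$. The distribution then belongs to $\mathcal P$.

The probability that some agent owns $q$ consecutive links is at most $mK(np)^q\le mK2^{-q}\le1/2$. Outside this event, each of the $r+1$ phases of local computation raises the largest nonzero coordinate index by at most $q-1$. This index starts at no more than $K/2$, so the $K$-th coordinate of every output $w$ vanishes.

It follows that $\sum_iw(z_i)=0$. By Cauchy–Schwarz,
$$\|w-f_\rho\|_\rho^2\ge\frac pK\Big(\sum_if_\rho(z_i)\Big)^2=\frac12\|f_\rho\|_\rho^2 .$$
Rate-optimality gives $p/K^2\lesssim1/A$, that is, $K\gtrsim\min\{\sqrt{A/n},A^{\gamma/(1+2\gamma)}\}$. Finally, $K\lesssim(r+1)\log N$. ∎

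## Appendix B. Proofs for Decentralized Gradient Descent

We have $W_t=\Psi_tb$, where
$$\Psi_t=\eta\sum_{j=1}^t\Phi_j,\qquad \Phi_j=[P(I-\eta D)]^{j-1}P .$$
These operators are self-adjoint. We apply (4) with $JW=Sw_v$. We often use that $P^{2s}_{uu}$ is nonincreasing in $s$, that $0\le P^{2s+1}_{uu}\le P^{2s}_{uu}$, and that $\sum_{s\le t}1/s\le L/2$.

### B.1 Preliminary Lemmas

**Lemma 2.** *Let $u=u(k)$ and $1\le j\le t$. The following hold for every realization of the inputs.*

- (a) $\frac\eta n\|(\Phi_j\phi_k)_u\|\le\alpha_t/j$.
- (b) $\frac\eta{\sqrt n}\|D^{1/2}\Phi_j\phi_k\|\le2\sqrt{\alpha_t}/j$.
- (c) $\Psi_jD\Psi_j\preceq36\eta G$, *where* $G=P^2((1+1/t)I-P)^{-1}$. *Moreover,* $\eta G_{uu}/n\le\alpha_tL/2$.

*Proof.* Write $z_j=\Phi_j\phi_k$, $Q=(I-\eta D)^{1/2}$ and $Z=QPQ$.

(a) The blocks of $I-\eta D$ are contractions. By induction, $\|(z_j)_v\|\le P^j_{vu}$ for all $v$. This proves (a), and also $\|z_j\|^2\le P^{2j}_{uu}$.

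(b) For $j=1$, use $\|z_1\|^2\le P^2_{uu}$. Since $Qz_{j+1}=ZQz_j$ and $Z$ is a self-adjoint contraction, the sequence $q_j=\|Qz_j\|^2$ is nonincreasing and convex. For $j\ge2$ and $i=\lfloor j/2\rfloor$,
$$\eta\|D^{1/2}z_j\|^2=\|z_j\|^2-q_j\le q_{j-1}-q_j\le\frac{q_i}{j-i}\le\frac{n\alpha_t}{2\eta\, i(j-i)}.$$
The claim follows from $i(j-i)\ge j^2/8$.

(c) Put $c=1+1/t$. We have $\Psi_j=\eta P+\eta PYP$ with $Y=Q\big(\sum_{i=0}^{j-2}Z^i\big)Q$. For $z\in[-1,1]$, $0\le\sum_{i=0}^{j-2}z^i\le3/(c-z)$. Since $Q^{-2}\succeq I+\eta D$,
$$0\preceq Y\preceq3(cQ^{-2}-P)^{-1}\preceq3E^{-1},\qquad E=cI-P+\eta D .$$
Also $\eta PDP\preceq2\eta D+2\eta(I-P)^2\preceq2E$, because $\eta\le1/2$. Hence, for any $w\in H^m$,
$$\|D^{1/2}\eta PYPw\|\le3\sqrt{2\eta}\,\|E^{-1/2}Pw\|\le3\sqrt{2\eta}\,\|G^{1/2}w\|.$$
Since $P^2\preceq3G$, we also have $\|D^{1/2}\eta Pw\|\le\sqrt{3\eta/2}\,\|G^{1/2}w\|$. The two constants add up to less than $6\sqrt\eta$, which proves the first claim.

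For $p\in[-1,1]$, the inequality $p^{2t}\le(1+t(1-p^2))^{-1}$ gives
$$\sum_{s=0}^{t-1}p^{2s}\ge\frac1{c-p^2}\ge\frac1{2(c-p)} .$$
Thus $G\preceq2\sum_{s=1}^tP^{2s}$, and $\eta G_{uu}/n\le\alpha_t\sum_{s\le t}1/s$. ∎

The next lemma is a weighted form of a second-moment argument from stability theory (Feldman and Vondrák, 2018; Bousquet et al., 2020). Let $\mathbb E_k$ denote integration over $x_k$ alone.

**Lemma 3.** *Let $g_k$ and $g_k^{(l)}$, $l\ne k$, be square-integrable $H$-valued functions of the inputs, where $g_k^{(l)}$ does not depend on $x_l$. For constants $c_k\ge0$,*
$$\Big\|\sum_kc_k(g_k-\mathbb E_kg_k)\Big\|_2^2\le\sum_lc_l^2\Big(\|g_l\|_2^2+\sum_{k\ne l}\|g_k-g_k^{(l)}\|_2^2\Big).$$

*Proof.* The maps $\Pi_k=I-\mathbb E_k$ are commuting orthogonal projections, and $\Pi_lg_k^{(l)}=0$. Put $d_{kl}=\|g_k-g_k^{(l)}\|_2$. For $k\ne l$,
$$c_kc_l\,\mathbb E\langle\Pi_kg_k,\Pi_lg_l\rangle=c_kc_l\,\mathbb E\langle\Pi_k\Pi_lg_k,\Pi_k\Pi_lg_l\rangle\le c_kc_ld_{kl}d_{lk}\le\tfrac12(c_l^2d_{kl}^2+c_k^2d_{lk}^2).$$
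Sum over $k\ne l$ and add the diagonal terms. ∎

### B.2 Estimating Bias

We may assume $f_\rho\ne0$. We have $B_s\le\beta_s$, and $(s+1)\beta_s$ is nondecreasing by the spectral theorem. So for $s\le t$,
$$\sum_{j=0}^{s-1}\frac{\beta_j}{s-j}\le\beta_s\sum_{j=0}^{s-1}\frac{s+1}{(j+1)(s-j)}\le L\beta_s.\tag{9}$$

Let $h_s=\Psi_sb^0$. Define the leave-one-out residuals and their normalized size by
$$a_{s,l}=\langle h_s^{(l)},\phi_l\rangle-f_\rho(x_l),\qquad C_*=\max_{0\le s\le t,\ l}\|a_{s,l}\|_2/\beta_s<\infty .$$
By independence, $\|a_{s,l}\|_2=\|Sh^{(l)}_{s,u(l)}-f_\rho\|_2$.

*Influence of one sample.* Subtracting the two recursions gives
$$z_{s,l}:=h_s-h_s^{(l)}=-\frac\eta n\sum_{j<s}a_{j,l}\Phi_{s-j}\phi_l .$$
Lemma 2(a), Lemma 2(b) and (9) yield
$$\|(z_{s,l})_{u(l)}\|_2\le\alpha_tLC_*\beta_s,\qquad \sum_k\mathbb E\langle z_{s,l},\phi_k\rangle^2\le(2\delta C_*\beta_s)^2.\tag{10}$$
Note that $\alpha_tL=\delta^2/L\le1/32$.

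*Comparison with the population iterates.* Let $r_0=0$ and $r_{s+1}=r_s-\eta S^*(Sr_s-f_\rho)$, so that $\|Sr_s-f_\rho\|_\rho=B_s$. Put $e_{s,k}=\langle h_s,\phi_k\rangle-f_\rho(x_k)$ and $g_{s,k}=e_{s,k}\phi(x_k)$. For $t'\le t$, unrolling the recursion gives
$$h_{t',v}-r_{t'}=-\eta\sum_{s<t'}(I-\eta T)^{t'-1-s}(Y_s+Y_s').\tag{11}$$
Here, with weights $c_k=P^{t'-s}_{v,u(k)}/n$,
$$Y_s=\sum_kc_k(g_{s,k}-\mathbb E_kg_{s,k}),\qquad Y_s'=\sum_kc_k\big(\mathbb E_kg_{s,k}-S^*(Sh_{s,u(k)}-f_\rho)\big).$$
The weights satisfy $\sum_kc_k=1$ and $\sum_kc_k^2=P^{2(t'-s)}_{vv}/n$.

To bound $Y_s$, apply Lemma 3, forming $g_k^{(l)}$ from $h_s^{(l)}$. By (10) and the inequality $(1+\alpha_tL)^2+4\delta^2\le2$,
$$\|Y_s\|_2\le\sqrt{2P^{2(t'-s)}_{vv}/n}\;C_*\beta_s .$$

To bound $Y_s'$, write $\mathbb E_kg_{s,k}=S^*\psi_k$, where $\psi_k(x)$ is the value of $e_{s,k}$ when $x_k$ is set to $x$. By (10), both $\psi_k$ and $Sh_{s,u(k)}-f_\rho$ are within $\alpha_tLC_*\beta_s$ of $Sh^{(k)}_{s,u(k)}-f_\rho$ in the norm $\|\cdot\|_2$. Hence $Y_s'=S^*\psi$ for some $\psi$ with $\|\psi\|_2\le2\alpha_tLC_*\beta_s$.

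The spectral theorem gives, for $j\ge1$,
$$\|S(I-\eta T)^{j-1}\|^2\le\min\{1,1/(\eta j)\},\qquad \eta\|S(I-\eta T)^{j-1}S^*\|\le1/j .$$
Inserting these bounds into (11) and using (9), we obtain
$$\|S(h_{t',v}-r_{t'})\|_2\le\sum_{s<t'}\frac{(\sqrt2\,\vartheta+2\alpha_tL)C_*\beta_s}{t'-s}\le(\sqrt2\,\vartheta L+2\delta^2)C_*\beta_{t'}.\tag{12}$$

*Bounding $C_*$.* Inequality (12) holds for all $v$ and all $t'\le t$, and $\sqrt2\,\vartheta L\le\delta$. Together with (10), it gives
$$C_*\le1+(\delta+2\delta^2+\alpha_tL)C_*\le1+C_*/2 .$$
So $C_*\le2$, and (12) proves the bias bound in Theorem 3.

### B.3 Estimating Sample Variance

Let $F_s=\eta JP^s(I-\eta\bar D)^{s-1}$. Then $V_{t,v}=\frac1n\|\sum_{s=1}^tF_sD^{1/2}\|_2^2$. Define also
$$U_{t,v}=\frac1n\sum_{s=1}^ts\|F_s\bar D^{1/2}\|_{HS}^2=\frac{\eta^2}n\sum_{s=1}^tsP^{2s}_{vv}\operatorname{tr}\big(T^2(I-\eta T)^{2s-2}\big).$$

**Lemma 4.** $U_{t,v}/2\le V_{t,v}\le4U_{t,v}$.

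*Proof.* Fix an eigenvalue $\tau$ and put $\mu_j=(1-\eta\tau)^{j-2}P^j_{vv}$. We must compare $\sum_{s,s'\le t}\mu_{s+s'}$ with $\sum_{s\le t}s\mu_{2s}$. The upper bound follows from $\mu_{2s+1}\le\mu_{2s}$.

For the lower bound, keep only the pairs with even sum. For each $q\le t$, at least $q^2/2\ge\frac12\sum_{s\le q}s$ of these pairs have sum at most $2q$. Since $\mu_{2s}$ is nonnegative and nonincreasing, summation by parts finishes the proof. ∎

From $\Psi_{s+1}=P[(I-\eta D)\Psi_s+\eta I]$ we obtain
$$J\Psi_t=\sum_{s=1}^tF_s-\sum_{s=1}^{t-1}F_s(D-\bar D)\Psi_{t-s}.\tag{13}$$
Apply Lemma 2(c), Lemma 1, Cauchy–Schwarz and Lemma 4 in turn:
$$\sum_{s<t}\|F_s(D-\bar D)\Psi_{t-s}D^{1/2}\|_2\le6\sqrt{\alpha_tL/2}\sum_{s<t}\|F_s\bar D^{1/2}\|_{HS}\le3\delta\sqrt{nU_{t,v}}\le5\delta\sqrt{nV_{t,v}} .$$
With (4) and (13), this gives both variance bounds and completes the proof of Theorem 3. ∎

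### B.4 Deriving Total Error Bounds

**Proof of Theorem 4.** Put $a_t=1+\eta t$.

*Step 1: $\Theta_t$ controls $\delta$.* By monotonicity, for all $u$ and $s\le t$,
$$\eta^2s^2P^{2s}_{uu}/n\le2(1+\eta s)^{2-\gamma}\Theta_t.\tag{14}$$
Since $\min(x,x^2)\le2x^2/(1+x)$, this gives $\vartheta^2\le4a_t^{1-\gamma}\Theta_t$.

Now let $s\le2t$. There are two cases.

- If $\eta s\le3$, take $j=\lceil s/2\rceil$. Then $P^s_{uu}\le(P^{2j}_{uu})^{1/2}$, and (14) gives $\eta sP^s_{uu}/n\le12\sqrt{\Theta_t}$.
- If $\eta s>3$, take $j=\lfloor s/2\rfloor\ge s/3$. Then $P^s_{uu}\le P^{2j}_{uu}$ and $\eta j\ge1$, so $\eta sP^s_{uu}/n\le3\vartheta^2$.

Hence
$$\alpha_t\le12\big(\sqrt{\Theta_t}+a_t^{1-\gamma}\Theta_t\big).\tag{15}$$
Moreover, (14) and $P^{2t}_{uu}\ge1/m$ imply
$$a_t\le2\vee(8N\Theta_t)^{1/\gamma}.\tag{16}$$
Therefore $\alpha_t\lesssim\sqrt{\Theta_t}+\Theta_t+(N^{1-\gamma}\Theta_t)^{1/\gamma}$. So there is a constant $c\in(0,1/3]$, depending only on $\gamma$, such that $\Theta_t\le3c\epsilon_t$ implies $\delta\le1/10$.

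*Step 2: upper bound.* We may assume $a_t^{-2\zeta}+\Theta_t\le c\epsilon_t$, so that Theorem 3 applies. For $\lambda=1/(1+\eta s)$ and $\tau\in[0,1]$, we have $\tau(1-\eta\tau)^{s-1}\le2\lambda$. It follows that
$$\operatorname{tr}\big(T^2(I-\eta T)^{2s-2}\big)\le6\lambda^2\mathcal N(\lambda)\lesssim(1+\eta s)^{\gamma-2}.$$
By Lemma 4, $\mathrm{Var}\lesssim\Theta_t$.

Assumption 2 gives $B_t\lesssim a_t^{-\zeta}$ and $\beta_t\le Ra_t^{-(\zeta\wedge1)}$. This settles the case $\zeta\le1$. If $\zeta>1$, our assumption implies $a_t\ge L^2$ and $\Theta_tL^4\le1$. By (15), the squared bias remainder is then at most a constant times
$$(\vartheta^2L^2+\alpha_t^2L^4)a_t^{-2}\lesssim\Theta_tL^2a_t^{-1-\gamma}+\Theta_tL^4a_t^{-2}+\Theta_t^2L^4a_t^{-2\gamma}\le3\Theta_t .$$

*Step 3: lower bound from the bias.* Use the data (8) with $\tau=a/a_t$. The risk is $R^2\tau^{2\zeta}(1-\eta\tau)^{2t}\gtrsim a_t^{-2\zeta}$.

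*Step 4: lower bound from the variance.* Let $x=a'\mathbf e_i$ with probability proportional to $i^{-1/\gamma}$, and let $y=\pm\sigma$ be an independent fair sign. Then $\tau_i=\tau_1i^{-1/\gamma}$, and the distribution is in $\mathcal P$ for a small constant $a'>0$. Keeping the indices $i\ge(1+\eta s)^\gamma$ shows that
$$\operatorname{tr}\big(T^2(I-\eta T)^{2s-2}\big)\gtrsim(1+\eta s)^{\gamma-2}.$$
By Lemma 4, $\max_vV_{s,v}\gtrsim\Theta_s$ for every $s$.

For this distribution $D$ and $T$ are diagonal, and all coordinates of $\Phi_j\phi_k$ are nonnegative. Thus $\mathrm{Var}$ is nondecreasing in the number of iterations. Let $t'\le t$ be the first time with $\Theta_{t'}>c\epsilon_t$, and let $t'=t$ if there is no such time.

If $t'=1$, then (13) shows that the variance at time $t'$ equals $\sigma^2V_{1,v}$. If $t'\ge2$, then $\Theta_{t'}\le3\Theta_{t'-1}\le3c\epsilon_{t'}$, since each summand of $\Theta$ is at most twice the preceding one. By Step 1 and Theorem 3, the variance at time $t'$ is then at least $\sigma^2V_{t',v}/4$. In both cases $\mathcal R_t\gtrsim\Theta_{t'}\ge\min\{\Theta_t,c\epsilon_t\}$. ∎

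**Proof of Corollary 2.** All the stated bounds are polynomial in $N$, so it suffices to consider polynomial $t$. Then $A^{-2\zeta}=A^\gamma/N=o(\epsilon_t)$. By Theorem 4 and (16), DGD is rate-optimal if and only if
$$\eta t\asymp A\qquad\text{and}\qquad N\Theta_t\lesssim A^\gamma.\tag{17}$$
Sufficiency also holds for $\gamma=1$.

For part 1, the bound $P^{2s}_{vv}\le1/m+e^{-2\nu s}$ gives
$$N\Theta_t\lesssim(\eta t)^\gamma+m\min\{(\eta/\nu)^\gamma,(\eta/\nu)^2\}.$$
Take $\eta=\frac12\min\{1,\nu\max(\chi^{-1/\gamma},\chi^{-1/2})\}$ and $t=\lceil A/\eta\rceil$.

For part 2, note that $P^2_{vv}\ge1/(1+\deg v)$. The term $s=1$ then gives $N\Theta_t\gtrsim m\eta^2$, and (17) forces $\eta\lesssim\bar\chi^{-1/2}$.

For part 3, let $\eta t\asymp A$. By (1), $N\Theta_t\asymp A^\gamma+m\Sigma$, where $\Sigma=\eta^2\sum_{s\le t}s^{1-d/2}(1+\eta s)^{\gamma-2}$. Splitting this sum at $s=1/\eta$ gives
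$$\Sigma\asymp\begin{cases}A^\gamma t^{-d/2},&d<2\gamma,\\ \eta^{d/2}\log A,&d=2\gamma,\\ \eta^{d/2},&2\gamma<d<4,\\ \eta^2\log(1/\eta),&d=4,\\ \eta^2,&d>4.\end{cases}$$
Solving $m\Sigma\lesssim A^\gamma$ with $\eta\le1/2$ and $t\asymp A/\eta$ yields the five cases. ∎
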